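# Worst-case KŁ exponents and convergence rates of multiblock ADMM with quadratic coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slowly the multiblock ADMM of Hien and Papadimitriou (mADMM) can converge when the coupling constraints are quadratic. For quadratic objectives with a weighted $\ell_1$ term and a least squares last block, with $n\ge4$ variables and $s\ge2$ quadratic constraints, the worst Kurdyka–Łojasiewicz (KŁ) exponent is $1-1/N$, where $\log N=\Theta(s\log(1+n/s))$. The lower bound is attained at a unique global minimizer. Without the $\ell_1$ term, one constraint gives an exponent of at most $3/4$ at local minimizers, whereas two constraints bring it arbitrarily close to 1. We also study the $\ell_1$-regularized logistic regression with a quadratic classifier on which mADMM was tested. For $d\ge4$ features we construct $4d+3$ samples that give $N=2^{d-2}$ at a global minimizer. On these examples, mADMM with Bregman surrogates and any admissible penalty converges at the exact rate $k^{-1/(N-2)}$ from an open set of starting points.

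## 1. Introduction

Our subject is the problem

$$\min_{x,y}\ f(x)+g(x)+h(y)\quad\text{s.t.}\quad \phi(x)-y=0,\tag{1}$$

where $x=(x_1,\dots,x_m)\in\mathbb R^n$ is split into $m$ blocks and $y\in\mathbb R^s$. It amounts to minimizing $\Phi(x)=f(x)+g(x)+h(\phi(x))$. We work under the following assumption.

**Assumption 1.**

(A1) $f,\phi_1,\dots,\phi_s$ are polynomials of degree at most two, and $g(x)=\sum_i g_i(x_i)$ is a weighted $\ell_1$ norm with nonnegative, possibly zero, weights.

(A2) $h$ is real analytic and $\nabla h$ is $L$-Lipschitz continuous, with $L>0$.

We call (1) a *least squares problem* when $h(y)=\frac12\|y\|^2$.

The authors in [11] introduce mADMM for a larger class of problems. They show that a bounded sequence of iterates converges at a rate governed by the KŁ exponent $\sigma$ of a Lyapunov function. The rate is linear for $\sigma\le1/2$ and is $O(k^{-(1-\sigma)/(2\sigma-1)})$ otherwise (the denominator is misprinted in [11, Theorem 2]; compare [1]). The later methods in [8, 12] are also analysed through the KŁ property. The value of $\sigma$ is left undetermined in [11], even for its numerical example, whose constraints are quadratic. If we write $\sigma=1-1/N$, the rate becomes $k^{-1/(N-2)}$, and the question is how large $N$ can be.

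The authors in [15] obtain $N=2$ for $\ell_1$-regularized least squares and logistic regression with affine $\phi$. For a single ball constraint, the authors in [13] obtain exponents of at most $3/4$ at the solutions of the trust region subproblem. Exponents of piecewise linear-quadratic functions on the sphere are computed in [6].

For several quadratic constraints, the results known to us are far apart. D'Acunto and Kurdyka [7] give $N\le4\cdot9^{n-1}$ for quartic polynomials. This bound, like the more recent effective inequalities in [4], is exponential in $n$ however small $s$ is. The standard lower bound is the chain $\xi_s^2+\sum_{j<s}(\xi_{j+1}-\xi_j^2)^2$, see Kollár [14]. It gives $N=2^{s+1}$ however large $n$ is. These results do not decide whether $N$ is bounded, polynomial or exponential in $n$ for fixed $s$.

In this paper we show that it is polynomial, with a degree proportional to $s$. For least squares problems the worst value $N(n,s)$ satisfies

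$$\log N(n,s)=\Theta\big(s\log(1+n/s)\big)\qquad(n\ge4,\ s\ge2).$$

To our knowledge, both the upper and the lower estimate are new. The upper bound combines the degree argument of [7] with the principle, familiar from [3, 9, 17], that few quadrics have algebraic complexity polynomial in $n$. The lower bound modifies Kollár's chain so that two constraints raise a variable to an arbitrary power.

We then prove that mADMM attains the KŁ rate on our examples, and we exhibit $N=2^{d-2}$ for the test problem of [11] with $d$ features. So the rate in [11, Theorem 2] is sharp. It cannot be replaced by any power of $k$ independent of the dimension, even on that test problem.

Section 2 collects the definitions. Section 3 bounds the exponent for least squares problems, and Section 4 gives the rates of mADMM. Section 5 treats the logistic model, and Section 6 concludes. Two proofs are deferred to the appendix.

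**Notation.** We write $[m]=\{1,\dots,m\}$ and $\Delta y^k=y^k-y^{k-1}$, and similarly for other sequences. The matrix $\nabla\phi(x)$ has columns $\nabla\phi_j(x)$, and $\partial$ is the limiting subdifferential. The letters $c$ and $C$ denote positive constants that may change from line to line. The relation $A\asymp B$ means $cB\le A\le CB$.

## 2. Preliminaries

### 2.1. KŁ order and flat minimizers.

**Definition 1.** A number $\sigma\in[1/2,1)$ is a *KŁ exponent* of a continuous function $\Psi$ at $\bar x$ if
$$\operatorname{dist}(0,\partial\Psi(x))\ge c\,(\Psi(x)-\Psi(\bar x))^\sigma$$
for all $x$ near $\bar x$ with $\Psi(x)>\Psi(\bar x)$. The *KŁ order* at $\bar x$ is the infimum of the $N\ge2$ for which $1-1/N$ is a KŁ exponent.

We denote by $N(n,s)$ the supremum of the KŁ order of $\Phi$ over all points and all least squares problems with at most $n$ variables $x$ and at most $s$ constraints.

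**Definition 2.** Let $N\ge4$ be even. A global minimizer $x^*$ of $\Psi$ is *$N$-flat* if $\Psi$ is analytic near $x^*$ and there is an analytic chart $(t,e)\in\mathbb R\times\mathbb R^{n-1}$, centred at $x^*$, in which
$$\Psi-\Psi(x^*)\asymp t^N+\|e\|^2 .$$

**Lemma 1.** *At an $N$-flat minimizer the chart can be chosen so that $\Psi-\Psi(x^*)=t^N+\|e\|^2$. The KŁ order there is $N$.*

*Proof.* The Hessian in $e$ is positive definite at the origin. The Morse lemma with parameters therefore gives an analytic chart $(t,e')$ with $\Psi-\Psi(x^*)=\psi(t)+\|e'\|^2$, where $\psi(t)$ is the local minimum over $e$. Since $\psi$ is analytic and $\psi(t)\asymp t^N$, a change of $t$ makes $\psi(t)=t^N$. The gradient then has norm $\asymp|t|^{N-1}+\|e'\|$. Hence $1-1/N$ is a KŁ exponent, and the curve $e'=0$ excludes smaller ones. $\square$

### 2.2. mADMM with Bregman surrogates.

Let $z=(x,y,\omega)$ and $\mathcal L_\beta=\varphi_\beta+g$, where
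$$\varphi_\beta(z)=f(x)+h(y)+\langle\omega,\phi(x)-y\rangle+\tfrac\beta2\|\phi(x)-y\|^2 .$$
Put $z^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_m^k,y^k,\omega^k)$. One iteration of mADMM is

$$\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\ g_i(x_i)+\langle\nabla_{x_i}\varphi_\beta(z^{k,i-1}),x_i\rangle+l_i(z^{k,i-1})D_i(x_i,x_i^k),\quad i\in[m],\\
y^{k+1}&=\arg\min_y\ \langle\nabla h(y^k)-\omega^k,y\rangle+\tfrac\beta2\|\phi(x^{k+1})-y\|^2+\tfrac L2\|y-y^k\|^2,\\
\omega^{k+1}&=\omega^k+\beta(\phi(x^{k+1})-y^{k+1}).
\end{aligned}\tag{2}$$

**Condition 1.** We have $\beta\ge6L$. Each $D_i$ is the Bregman divergence of a strongly convex $C^2$ kernel $\mathfrak h_i$, and each $l_i$ is positive and continuous. For every $z$, the function
$$x_i\mapsto\varphi_\beta(z)+\langle\nabla_{x_i}\varphi_\beta(z),x_i-z_i\rangle+l_i(z)D_i(x_i,z_i)$$
majorizes $\varphi_\beta$ in block $i$.

For Problem (1), the analysis in [11] requires $\beta(\beta+L)>54L^2$, so Condition 1 covers every penalty admitted there. It also covers the updates in [11, Section 4.1]. The kernel $\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$ provides such surrogates for every quadratic $\phi$, see [16, Proposition 2.1]. All subproblems are strongly convex, so $z^{k+1}$ depends continuously on $z^k$.

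The exponent in [11, Theorem 2] is that of $\tilde{\mathcal L}(z,\tilde y)=\mathcal L_\beta(z)+\frac{12L^2}{\beta}\|y-\tilde y\|^2$. The following lemma, in the spirit of [15, 18], shows that it suffices to study $\Phi$.

**Lemma 2.** *Let $\bar y=\phi(\bar x)$. Then $\Phi$ at $\bar x$ and $\tilde{\mathcal L}$ at $(\bar x,\bar y,\nabla h(\bar y),\bar y)$ have the same KŁ exponents.*

*Proof.* Take a nearby point and let $\delta=\operatorname{dist}(0,\partial\tilde{\mathcal L})$. We may assume $\delta\le1$. The derivatives in $\omega$, $\tilde y$ and $y$ show that
$$\|\phi(x)-y\|+\|y-\tilde y\|+\|\omega-\nabla h(\phi(x))\|\le C\delta .$$
Hence $\operatorname{dist}(0,\partial\Phi(x))\le C\delta$ and $|\tilde{\mathcal L}-\Phi(x)|\le C\delta^2$. If $\sigma$ is an exponent of $\Phi$, then $\tilde{\mathcal L}-\Phi(\bar x)\le C\delta^{1/\sigma}+C\delta^2\le C\delta^{1/\sigma}$.

Conversely, at $(x,\phi(x),\nabla h(\phi(x)),\phi(x))$ we have $\tilde{\mathcal L}=\Phi(x)$ and $\delta=\operatorname{dist}(0,\partial\Phi(x))$. $\square$

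## 3. The worst KŁ order of least squares problems

### 3.1. Upper bound.

We use three standard facts.

- A semialgebraic $C^1$ function on a semialgebraic manifold has finitely many critical values [5].
- A positive semialgebraic function of $t>0$ equals $at^\alpha(1+o(1))$ as $t\downarrow0$, for some $a>0$ and $\alpha\in\mathbb Q$ [5].
- If $\deg$ denotes the sum of the degrees of the irreducible components of a complex affine variety, then $\deg(X\cap Y)\le\deg X\deg Y$. This is the Bézout inequality [10].

**Theorem 1.** *For a least squares problem, $1-1/\bar N$ is a KŁ exponent of $\Phi$ at every point, where*
$$\bar N=\min\Big\{2\cdot16^{s+1}\binom{n+2s+2}{2s+2},\ 4\cdot9^{n-1}\Big\}.$$

*Proof.* *Removing the $\ell_1$ term.* Fix $\bar x$, and consider the points near $\bar x$ with a given sign pattern. On these points $\Phi$ agrees with a polynomial
$$P=f+\text{linear function}+\tfrac12\|\phi\|^2,$$
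restricted to the coordinate subspace of their support. This subspace contains $\bar x$, and $P(\bar x)=\Phi(\bar x)$. Moreover, $\operatorname{dist}(0,\partial\Phi(x))\ge\|\nabla P(x)\|$ at these points.

There are finitely many patterns and $\bar N$ increases with $n$. So it suffices to treat $P=f+\frac12\|\phi\|^2$ on $\mathbb R^n$, with $\bar x=0$ and $P(0)=0$. By [7], a polynomial of degree $\mathsf d\ge2$ has exponent $1-1/(\mathsf d(3\mathsf d-3)^{n-1})$, which gives the second bound. We prove the first.

*The smallest gradient on a level set.* By the Łojasiewicz inequality, there are $\varepsilon>0$ and $\sigma_0<1$ with $\|\nabla P\|\ge c|P|^{\sigma_0}$ on the ball $\|x\|\le\varepsilon$. We may assume that $P$ is positive somewhere on this ball. For small $t>0$ define
$$\psi(t)=\min\{\|\nabla P(x)\|^2:\ \|x\|\le\varepsilon,\ P(x)=t\}.$$
Then $\psi(t)=at^\alpha(1+o(1))$ with $\alpha\le2\sigma_0<2$. We will bound the denominator of $\alpha$.

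Introducing $y=\phi(x)$, we see that $\psi(t)$ is the minimum of
$$Z(x,y)=\|\nabla f(x)+\nabla\phi(x)y\|^2$$
subject to
$$c_0:=f(x)+\tfrac12\|y\|^2-t=0,\qquad c_j:=\phi_j(x)-y_j=0\ \ (j\in[s]),\qquad c_{s+1}:=\|x\|^2-\varepsilon^2\le0 .$$
The gradients of the active constraints are independent unless $t$ is a critical value of $P$ or of its restriction to the sphere $\|x\|=\varepsilon$. Hence, for small $t>0$, a minimizer satisfies
$$\nabla_{x,y}\Big(Z+\sum_{j=0}^{s+1}\mu_jc_j\Big)=0,\qquad c_0=\dots=c_s=0,\qquad\mu_{s+1}c_{s+1}=0\tag{3}$$
for some $\mu\in\mathbb R^{s+2}$.

*Counting critical values.* Fix $t\in\mathbb C$ and regard (3) as a polynomial system in $x\in\mathbb C^n$ and $u=(y,\mu)\in\mathbb C^M$, where $M=2s+2$. The $n$ equations that come from $\nabla_x$ have degree at most one in $x$ and at most two in $u$. The other $M$ equations have degree at most two in each of $x$ and $u$.

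Embed $\mathbb C^n\times\mathbb C^M$ by all monomials of degree at most one in $x$ and at most two in $u$. The image is an affine Segre–Veronese variety of degree $2^M\binom{n+M}{M}$. In the new coordinates the first $n$ equations are linear and the others have degree at most two. By the Bézout inequality, the solution set of (3) has at most
$$D=4^M\binom{n+M}{M}$$
irreducible components.

On each component, either $\mu_{s+1}\equiv0$ or $c_{s+1}\equiv0$. So $dZ=-\sum_j\mu_j\,dc_j=0$ along the smooth part of the component, which is connected and dense. Thus $Z$ takes at most $D$ values on the solutions of (3).

*The denominator.* The set of all pairs $(t,Z)\in\mathbb C^2$ obtained in this way is constructible, with at most $D$ points above each $t$. Up to finitely many points, it is therefore a plane curve without vertical lines. Let $R(t,Z)=0$ be its reduced equation. For generic $t$, the polynomial $R(t,\cdot)$ has $\deg_ZR$ distinct roots, so $\deg_ZR\le D$.

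Since $R(t,\psi(t))=0$ for small $t>0$, two monomials $t^iZ^j$ and $t^{i'}Z^{j'}$ of $R$ must satisfy $i+\alpha j=i'+\alpha j'$ with $j\ne j'$. Hence $\alpha$ has denominator at most $D$, and $\alpha<2$ improves to $\alpha\le2-1/D$. It follows that $\|\nabla P\|\ge cP^{1-1/(2D)}$ near $0$ wherever $P>0$. $\square$

### 3.2. Lower bound.

The equations $\xi_{j+1}=w\xi_j$ raise $w$ to a high power, but they appear to need one constraint each. The sum of their squares, however, involves only $w$ and three quadratic forms in $\xi$. With two auxiliary variables it can be written using two constraints.

**Theorem 2.** *Let $\ell\ge1$ and $r\ge2$ be integers, and let $N=2r^\ell$.*

*(i) There is a least squares problem with $g=0$, $n=\ell(r+1)+1$ and $s=2\ell$ for which $\Phi$ is coercive and has a unique global minimizer. This minimizer is $N$-flat.*

*(ii) For every $\lambda>0$, the same holds with $f=0$ and $g=\lambda\|\cdot\|_1$, using one more variable and one more constraint.*

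The problems in (ii) satisfy all the standing assumptions of [11].

*Proof.* (i) Let $\zeta$ consist of the variables $\xi_0,\dots,\xi_{\ell(r-1)}$ and $\upsilon_i,\tau_i$ for $i\in[\ell]$. Put $w_i=\xi_{(i-1)(r-1)}$ for $i\in[\ell+1]$. For $i\in[\ell]$, put $J_i=\{(i-1)(r-1),\dots,i(r-1)-1\}$ and
$$A_i=\sum_{j\in J_i}\xi_j^2-\upsilon_i,\qquad T_i=\sum_{j\in J_i}\xi_j\xi_{j+1}-\tfrac12\upsilon_iw_i-\tau_i .$$
Define
$$P(\zeta)=w_{\ell+1}^2+\sum_{i=1}^\ell\Big[\sum_{j\in J_i}(\xi_{j+1}-w_i\xi_j)^2+\big(A_i-\tfrac14w_i^2\big)^2+T_i^2\Big].\tag{4}$$

Expanding the first sum in the bracket gives
$$\sum_{j\in J_i}(\xi_{j+1}-w_i\xi_j)^2=\sum_{j\in J_i}\xi_{j+1}^2+w_i^2A_i-2w_iT_i-2w_i\tau_i .$$
So the bracket equals
$$\big(A_i+\tfrac14w_i^2\big)^2+(T_i-w_i)^2+\sum_{j\in J_i}\xi_{j+1}^2-w_i^2-2w_i\tau_i .$$
Let $\phi$ consist of the $2\ell$ quadratic polynomials $A_i+\frac14w_i^2$ and $T_i-w_i$. Then $\frac12P=f+\frac12\|\phi\|^2$ with $f$ quadratic, and we take $\Phi=\frac12P$.

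Let $t=\xi_0$, and let $e$ list the $n-1$ expressions squared inside the brackets of (4). Each of them determines one new variable, so $\zeta\mapsto(t,e)$ is a triangular polynomial automorphism. When $e=0$ we have $w_{i+1}=w_i^r$, and hence $w_{\ell+1}=t^{r^\ell}$. Therefore $P$ vanishes only at $0$. Near $0$,
$$P=\big(t^{r^\ell}+O(\|e\|)\big)^2+\|e\|^2\asymp t^N+\|e\|^2 .$$

On a sublevel set of $P$, both $e$ and $w_{\ell+1}$ are bounded. Each $w_{i+1}$ is a monic polynomial of degree $r$ in $w_i$ whose coefficients are entries of $e$. By backward induction $t=w_1$ is bounded, so $P$ is coercive.

(ii) Keep $\zeta$, $f$ and $\phi$ from (i). Let $x\in\mathbb R^{n+1}$ have first $n$ coordinates $\zeta+\mathbf 1$, and put
$$E(x)=f(\zeta)+\lambda(n+1)-\lambda\langle\mathbf 1,x\rangle .$$
Use the constraint map $(\phi(\zeta),\,1+E(x))$. The new objective is
$$\lambda\|x\|_1+\tfrac12\|\phi(\zeta)\|^2+\tfrac12(1+E)^2=\tfrac12+\lambda(n+1)+\tfrac12P(\zeta)+\tfrac12E^2+\lambda\big(\|x\|_1-\langle\mathbf 1,x\rangle\big).$$
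It is coercive. The last three terms are nonnegative, and they all vanish exactly at $x=\mathbf 1$. Near that point the last term is zero, and $(t,e,E)$ is a chart as in Definition 2. $\square$

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $n\ge4$ and $s\ge2$,*
$$c\,s\log(1+n/s)\le\log N(n,s)\le C\,s\log(1+n/s).$$
*For fixed $s\ge2$, we have $c_s\,n^{\lfloor s/2\rfloor}\le N(n,s)\le C_s\,n^{2s+2}$.*

*Proof.* For $s\ge n$ we have $n\log2\le s\log(1+n/s)\le n$. In that range the upper bound follows from $\bar N\le4\cdot9^{n-1}$. For $s\le n$ it follows from $\binom{n+M}{M}\le(\mathrm e(1+n/s))^{4s}$, where $M=2s+2$.

For the lower bound, apply Theorem 2(i) and Lemma 1 with
$$\ell=\min\{\lfloor s/2\rfloor,\lfloor(n-1)/3\rfloor\},\qquad r=\lfloor(n-1)/\ell\rfloor-1\ge2 .$$
We have $\ell\ge\min\{s,n\}/6$ and $1+n/\ell\le r+4\le r^3$. Hence
$$\log N(n,s)\ge\tfrac\ell3\log(1+n/\ell)\ge c\,s\log(1+n/s).$$
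The estimates for fixed $s$ follow from the same choice and Theorem 1. $\square$

With $\ell=1$, two constraints already give a minimizer of order $2(n-2)$. One constraint is not enough.

**Proposition 1.** *For a least squares problem with $s=1$ and $g=0$, the number $3/4$ is a KŁ exponent of $\Phi$ at every local minimizer.*

*Proof.* See Appendix A.1. $\square$

The example $\Phi(x)=\frac12x^4$ shows that $3/4$ cannot be lowered.

## 4. Convergence rate of mADMM

In this section $h$ is any function satisfying (A2), the function $\Phi$ is coercive, and Condition 1 holds.

### 4.1. Sufficient decrease and the upper rate.

The results of this subsection follow [1, 11]. We give the proofs because the lower rate needs a Lyapunov function that is bounded below by $\Phi$.

For $p=(x,y,\tilde y)$ define
$$\omega(p)=\nabla h(\tilde y)+L(y-\tilde y),\qquad V(p)=\mathcal L_\beta(x,y,\omega(p))+2L\|y-\tilde y\|^2,$$
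$$\rho(p)^2=\|\phi(x)-y\|^2+\|y-\tilde y\|^2 .$$
Let $p^k=(x^k,y^k,y^{k-1})$. The optimality condition for $y$ in (2) gives $\omega^k=\omega(p^k)$ for $k\ge1$.

**Proposition 2.** *For every $p$,*
$$L\rho(p)^2\le V(p)-\Phi(x)\le\beta\rho(p)^2 .\tag{5}$$
*If $\omega^k=\omega(p^k)$, then*
$$V(p^k)-V(p^{k+1})\ge a\|\Delta p^{k+1}\|^2,\qquad \operatorname{dist}(0,\partial\Phi(x^{k+1}))+\rho(p^{k+1})\le b\|\Delta p^{k+1}\|.\tag{6}$$
*The constants $a,b>0$ can be chosen uniformly for $p^k$ in any sublevel set of $V$.*

*Proof.* Put $v=\phi(x)-y$. Then
$$V-\Phi=h(y)-h(y+v)+\langle\omega(p),v\rangle+\tfrac\beta2\|v\|^2+2L\|y-\tilde y\|^2 .$$
We have $|h(y)-h(y+v)+\langle\nabla h(y),v\rangle|\le\frac L2\|v\|^2$ and
$$|\langle\omega(p)-\nabla h(y),v\rangle|\le2L\|y-\tilde y\|\|v\|\le L\rho(p)^2 .$$
Since $\beta\ge6L$, this proves (5). In particular, $V$ has compact sublevel sets.

By majorization and strong convexity, the update of $x_i$ lowers $\mathcal L_\beta$ by at least $c\,l_i(z^{k,i-1})\|\Delta x_i^{k+1}\|^2$. The update of $y$ lowers it by at least $\frac{\beta+L}2\|\Delta y^{k+1}\|^2$. The update of $\omega$ raises it by $\|\Delta\omega^{k+1}\|^2/\beta$. From $\omega^j=\omega(p^j)$ for $j=k,k+1$ we get
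$$\|\Delta\omega^{k+1}\|\le L\|\Delta y^{k+1}\|+2L\|\Delta y^k\|.\tag{7}$$
Hence $\|\Delta\omega^{k+1}\|^2/\beta\le\frac L2\|\Delta y^{k+1}\|^2+L\|\Delta y^k\|^2$, and so
$$V(p^k)-V(p^{k+1})\ge c\sum_i l_i(z^{k,i-1})\|\Delta x_i^{k+1}\|^2+L\|\Delta y^{k+1}\|^2+L\|\Delta y^k\|^2 .$$
Thus $p^{k+1}$ lies in the same compact sublevel set as $p^k$. The values $l_i(z^{k,i-1})$ are then bounded and bounded away from zero. This proves the first inequality in (6).

Let $\delta=\|\Delta p^{k+1}\|$. By (7) and the update of $\omega$, we have $\rho(p^{k+1})\le C\delta$ and $\|z^{k+1}-z^{k,i-1}\|\le C\delta$. Optimality of $x_i^{k+1}$ gives
$$-\nabla_{x_i}\varphi_\beta(z^{k,i-1})-l_i(z^{k,i-1})\big(\nabla\mathfrak h_i(x_i^{k+1})-\nabla\mathfrak h_i(x_i^k)\big)\in\partial g_i(x_i^{k+1}).$$
Since $\omega^{k+1}=\nabla h(\phi(x^{k+1}))+O(\delta)$, the left side equals $-\nabla_{x_i}(f+h\circ\phi)(x^{k+1})+O(\delta)$. The second inequality follows. $\square$

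**Proposition 3.** *Suppose $\sigma=1-1/N$, with $N>2$, is a KŁ exponent of $\Phi$ at every limit point of $\{x^k\}$. Then $x^k$ converges to a critical point $x^*$, and*
$$\|x^k-x^*\|=O(k^{-1/(N-2)}),\qquad V(p^k)-\Phi(x^*)=O(k^{-N/(N-2)}).$$

*Proof.* By Proposition 2, the sequence $\{p^k\}$ is bounded, $V(p^k)$ decreases to a limit $V^\infty$, and $\rho(p^k)\to0$. So the limit points of $\{x^k\}$ are critical and form a compact set on which $\Phi=V^\infty$. The KŁ inequality holds uniformly near this set.

Put $v_k=V(p^k)-V^\infty$. For large $k$, (5) and (6) give $v_k\le C\|\Delta p^k\|^{1/\sigma}$, and hence
$$v_k^{2\sigma}\le C(v_{k-1}-v_k).$$
This recursion implies $v_k=O(k^{-1/(2\sigma-1)})=O(k^{-N/(N-2)})$, as in the proof of [1, Theorem 2]. By the Cauchy–Schwarz inequality,
$$\sum_{j=k+1}^{2k}\|\Delta p^j\|\le\sqrt{kv_k/a}=O(k^{-1/(N-2)}).$$
Summing over dyadic intervals completes the proof. $\square$

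### 4.2. The exact rate at a flat minimizer.

A large exponent does not by itself make a method slow, since the iterates could avoid the flat direction. We show that an open set of starting points cannot avoid it.

**Theorem 3.** *Let $x^*$ be an $N$-flat minimizer of $\Phi$. There is a nonempty open set of starting points $(x^0,y^0,\omega^0)$ from which, as $k\to\infty$,*
$$\|x^k-x^*\|\asymp k^{-1/(N-2)},\qquad\Phi(x^k)-\Phi(x^*)\asymp k^{-N/(N-2)} .$$

*Proof.* See Appendix A.2. $\square$

Theorems 1–3 and Proposition 3 now give both sides of the worst-case rate.

**Corollary 2.** *Under Condition 1, every run of mADMM on a least squares problem with coercive $\Phi$ comes within distance $\varepsilon$ of its limit in $O(\varepsilon^{-(\bar N-2)})$ iterations. On the problems of Theorem 2, an open set of starting points needs $\Theta(\varepsilon^{-(2r^\ell-2)})$ iterations. The hidden constants depend on the problem, the parameters and the starting point.*

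## 5. Logistic regression with a quadratic classifier

The test problem in [11, Section 4] is
$$\Phi(x)=\frac1q\sum_{i=1}^q\log\big(1+\exp(-b_iS_{a_i}(x))\big)+\lambda_1\|x_1\|_1+\lambda_2\|x_2\|_1,\tag{8}$$
where
$$S_a(x)=\langle a,x_1\rangle^2+\langle a,x_2\rangle+x_3 .$$
Here $x_1,x_2\in\mathbb R^d$ and $x_3\in\mathbb R$, and the samples are $(a_i,b_i)\in\mathbb R^d\times\{\pm1\}$.

Theorem 2 does not apply to (8). The loss is not quadratic, and each constraint contains a single square whose vector $a_i$ also fixes the linear part. Instead, we let linear relations among the samples encode Newton's iteration for $\sqrt1$. Two spare features keep both $\ell_1$ norms constant along the resulting curve.

**Theorem 4.** *For every $d\ge4$ and all $\lambda_1,\lambda_2>0$, there are $q=4d+3$ samples with integer features such that (8) is coercive and has a $2^{d-2}$-flat global minimizer $x^*$. Consequently, its least KŁ exponent at $x^*$ is $1-2^{2-d}$. Under Condition 1, mADMM satisfies*
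$$\|x^k-x^*\|\asymp k^{-1/(2^{d-2}-2)}$$
*from a nonempty open set of starting points.*

*Proof.* Multiplying all features by a constant has the same effect, after rescaling $x_1$ and $x_2$, as dividing $\lambda_1$ and $\lambda_2$ by that constant. So it suffices to give rational features that work for all sufficiently small $\lambda_1,\lambda_2>0$. Write $x_1=\xi$, $x_2=\eta$ and $x_3=\kappa$.

*The data.* Let $\ell=d-2$. Let $c_i=1$ for odd $i$ and $c_i=2$ for even $i$, and put $\Gamma=\sum_{i=1}^dc_i$. With the unit vectors $\mathbf e_i$, let $\mathcal A$ consist of

- the vectors $\mathbf e_i$, for $i\in[d]$;
- the vectors $\alpha_i\mathbf e_i+\mathbf e_{i+1}$ with $\alpha_i=1-2/c_i^2$, for $i\in[\ell-1]$;
- the vector $\gamma\mathbf e_\ell$ with $\gamma=2/c_\ell^2$.

Use each vector of $\mathcal A$, and each of $\mathbf 1/\Gamma$ and $2\cdot\mathbf 1/\Gamma$, once with each label. Add three samples at $a=0$, with labels $1,1,-1$. This makes $4d+3$ samples.

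Up to a constant, a pair of opposite labels contributes $\Lambda(S_a)$ to $q\Phi$, where $\Lambda(u)=2\log\cosh(u/2)$. This function is coercive and nonnegative, and $\Lambda(u)\asymp u^2$ near its only zero. The three samples at $0$ contribute
$$\Lambda_0(\kappa)=2\log(1+\mathrm e^{-\kappa})+\log(1+\mathrm e^{\kappa}).$$
This function is coercive, with a nondegenerate unique minimum at $\kappa_0=\log2$. In particular, $\Phi$ is coercive.

Put $r_1=|\langle\mathbf 1,\xi\rangle|$ and $r_2=\langle\mathbf 1,\eta\rangle$. Then, up to a constant,
$$q\Phi=G(r_1,r_2,\kappa)+\sum_{a\in\mathcal A}\Lambda(S_a)+q\lambda_1(\|\xi\|_1-r_1)+q\lambda_2(\|\eta\|_1-|r_2|),\tag{9}$$
where
$$G=\sum_{j=1}^2\Lambda\Big(\frac{j^2r_1^2}{\Gamma^2}+\frac{jr_2}{\Gamma}+\kappa\Big)+\Lambda_0(\kappa)+q\lambda_1r_1+q\lambda_2|r_2| .$$

*Minimizing $G$.* For $\lambda_1=\lambda_2=0$, the function $G$ is coercive on $\{r_1\ge0\}$. Its unique minimizer there is
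$$\big(\Gamma\sqrt{\kappa_0/2},\ -3\Gamma\kappa_0/2,\ \kappa_0\big),$$
because $j^2-3j+2=0$ for $j=1,2$. The Hessian at this point is positive definite, since the arguments of the three loss terms form a chart.

The regularization terms are nonnegative, and they are linear near this point. So for small $\lambda_1,\lambda_2$, the function $G$ has a unique minimizer $(r_1^*,r_2^*,\kappa^*)$. It is close to the point above and has a positive definite Hessian.

*The chain.* For $\kappa>0$ define $\nu_i$ by $\xi_i=c_i\nu_i\sqrt{\kappa/2}$. Substituting $\eta_i=S_{\mathbf e_i}-\xi_i^2-\kappa$ and using $c_ic_{i+1}=2$, we obtain
$$\begin{aligned}
S_{\alpha_i\mathbf e_i+\mathbf e_{i+1}}&=\alpha_iS_{\mathbf e_i}+S_{\mathbf e_{i+1}}+\alpha_i\kappa\,\pi_i,\qquad \pi_i:=2\nu_i\nu_{i+1}-\nu_i^2-1,\\
S_{\gamma\mathbf e_\ell}&=\gamma S_{\mathbf e_\ell}+(\gamma-1)\kappa\,(\nu_\ell^2-1).
\end{aligned}\tag{10}$$
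Note that $\alpha_i\ne0$ and $\gamma\ne1$.

Define $x^*$ by $\kappa=\kappa^*$, $\nu_1=\dots=\nu_\ell=1$ and $\eta_i=-\xi_i^2-\kappa^*$. Choose the remaining entries $\xi_{d-1},\xi_d$ so that
$$\sum_i\xi_i=r_1^*,\qquad\sum_i(\xi_i^2+\kappa^*)=-r_2^*.\tag{11}$$
For $\lambda_1=\lambda_2=0$, the choice $\nu_{d-1}=\nu_d=1$ solves (11), because $c_i^2+2=3c_i$. In this solution $\xi_{d-1}$ and $\xi_d$ are positive and distinct. The Jacobian of (11) in these two variables is therefore nonsingular, and a positive solution with distinct entries persists for small $\lambda_1,\lambda_2$.

At $x^*$ we have $\xi>0$ and $\eta<0$. The term $G$ in (9) is minimal, and all the other terms, which are nonnegative, vanish. Hence $x^*$ is a global minimizer, and $\Phi$ is analytic near it.

*Flatness.* Let $t=\nu_1-1$, and let $e$ consist of
$$S_{\mathbf e_1},\dots,S_{\mathbf e_d},\qquad\pi_1,\dots,\pi_{\ell-1},\qquad\kappa-\kappa^*,\quad r_1-r_1^*,\quad r_2-r_2^* .$$
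These $2d+1$ functions form an analytic chart at $x^*$. Indeed, $t$, the $\pi_i$ and $\kappa$ determine $\xi_1,\dots,\xi_\ell$ successively. Together with the $S_{\mathbf e_i}$, the values $r_1$ and $r_2$ then determine $\xi_{d-1}$ and $\xi_d$, as in (11). Finally, the $S_{\mathbf e_i}$ determine $\eta$.

By (9) and (10),
$$\Phi-\Phi(x^*)\asymp\|e\|^2+(\nu_\ell-1)^2 .$$
When $e=0$, we have $\nu_{i+1}-1=(\nu_i-1)^2/(2\nu_i)$ for $i\in[\ell-1]$. So $|\nu_\ell-1|\asymp|t|^{2^{\ell-1}}$ on that curve. Thus $\Phi-\Phi(x^*)\asymp t^{2^\ell}+\|e\|^2$. Lemma 1 and Theorem 3 give the remaining claims. $\square$

For instance, with 12 features and 51 samples, mADMM can need $\Theta(\varepsilon^{-1022})$ iterations to come within distance $\varepsilon$ of the minimizer to which it converges. The objective gap of the same run decays slightly faster than $1/k$. Plots of the fitting error, such as those in [11], would not reveal how slowly the classifier itself converges.

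## 6. Conclusion

We have shown that least squares problems with $n\ge4$ variables and $s\ge2$ quadratic coupling constraints have worst KŁ order $(1+n/s)^{\Theta(s)}$. This determines the exponent in the worst-case iteration count of mADMM up to a constant factor in its logarithm. On the logistic model of [11], the order can be exponential in the number of features. These are worst-case asymptotic statements about specially chosen data.

Two questions remain. For fixed $s$, the degree of $N(n,s)$ in $n$ lies between $\lfloor s/2\rfloor$ and $2s+2$, and we do not know its value. For the logistic loss we have proved only a lower bound, because the degree argument of Theorem 1 needs polynomial data.

## Appendix A. Technical proofs

### A.1. Proof of Proposition 1.

Move the minimizer to $0$ and write $\phi=\phi(0)+l+A$, where $l$ is linear and $A$ is a quadratic form. We also write $A(\cdot,\cdot)$ for the associated bilinear form. Since $\nabla\Phi(0)=0$,
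$$P:=2(\Phi-\Phi(0))=H+2lA+A^2$$
for a quadratic form $H$, which is positive semidefinite by minimality.

Write $x=u+e$ with $u\in K=\ker H$ and $e\in K^\perp$. By the Morse lemma with parameters, $P=\psi(u)+\|e'\|^2$ in an analytic chart. Here $\psi(u)\ge0$ is the local minimum of $P(u+e)$ over $e$. It suffices to prove that $\|\nabla\psi\|\ge c\,\psi^{3/4}$.

*Case 1: $l$ does not vanish on $K$.* On $K$ we have $P=2lA+A^2\ge0$ near $0$. The cubic term must vanish, so $A=0$ on $K$. Then
$$P(\epsilon u+\epsilon^2e)=\epsilon^4\big(H(e)+4l(u)A(u,e)\big)+O(\epsilon^5).$$
Nonnegativity for all $e$ forces $l(u)A(u,e)\equiv0$, and hence $A(u,e)\equiv0$. So $P=H(e)+O(\|x\|\|e\|^2)$, and $\psi\equiv0$.

*Case 2: $l$ vanishes on $K$.* Put $B=2A(u,e)+A(e)$ and $\alpha=A(u)$. Then
$$P=H(e)+2l(e)(\alpha+B)+(\alpha+B)^2 .$$
Regard $\alpha$ as an independent parameter. The local minimum over $e$ is analytic in $(u,\alpha)$. For $\alpha=0$ it is attained at $e=0$, where both $P$ and $\partial_\alpha P$ vanish. So it has the form $\alpha^2\chi(u,\alpha)$ with $\chi$ analytic. The quadratic terms show that
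$$\chi(0,0)=1-\langle l,H^{-1}l\rangle,$$
where $H$ is inverted on $K^\perp$.

Suppose $\chi(0,0)\ne0$. Then $\psi(u)=A(u)^2\chi(u,A(u))$ with a nonvanishing second factor. Every quadratic form satisfies $\|\nabla A\|^2\ge c|A|$. Applying this to $A$ restricted to $K$, we get
$$\|\nabla\psi\|\ge|A|\,(c\|\nabla A\|-C|A|)\ge c|A|^{3/2}\ge c\,\psi^{3/4}.$$

Suppose $\chi(0,0)=0$, and let $e_0=H^{-1}l$. Then $l(e_0)=H(e_0)=1$, and so
$$P(u+\tau e_0)=\big(\tau+A(u+\tau e_0)\big)^2 .$$
By the implicit function theorem, this vanishes for some small $\tau=\tau(u)$. Hence $\psi\equiv0$. $\square$

### A.2. Proof of Theorem 3.

The argument rests on the two inequalities in (6), which are the sufficient decrease and relative error conditions of [2].

*A normal form for $V$.* Let $\Phi^*=\Phi(x^*)$ and $p^*=(x^*,\phi(x^*),\phi(x^*))$. The map $p\mapsto(x,\phi(x)-y,y-\tilde y)$ is an analytic diffeomorphism. By (5), $p^*$ is therefore an $N$-flat minimizer of $V$. Lemma 1 gives a chart $(t,e)$ at $p^*$ with
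$$V=\Phi^*+t^N+\|e\|^2 .$$
The function $V-\Phi$ is analytic near $p^*$. By (5), it vanishes together with its gradient on $\{\rho=0\}$. Hence $\|\nabla V(p)\|\le\|\nabla\Phi(x)\|+C\rho(p)$ near $p^*$.

Let $U$ be the set of points of the chart with $V-\Phi^*<\epsilon$, where $\epsilon$ is small. Suppose $p^k\in U$ and $\omega^k=\omega(p^k)$. Since $V\ge\Phi^*$ everywhere, (6) gives $\|\Delta p^{k+1}\|^2\le\epsilon/a$. So $p^{k+1}$ lies in the chart, and hence in $U$.

Let $(t_k,e_k)$ be the coordinates of $p^k$, and let $\delta_k$ be the length of the step from $p^k$ to $p^{k+1}$ in these coordinates. The chart is bi-Lipschitz. After changing $a$ and $b$, independently of $\epsilon$, (6) gives
$$a\delta_k^2\le\|e_k\|^2-\|e_{k+1}\|^2+t_k^N-t_{k+1}^N,\qquad\|e_{k+1}\|\le b\,\delta_k .$$
By convexity of $t^N$,
$$t_k^N-t_{k+1}^N\le N|t_k|^{N-1}\delta_k\le\tfrac a2\delta_k^2+C_1t_k^{2N-2},\qquad C_1=\frac{N^2}{2a}.$$
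Therefore
$$\tfrac a2\delta_k^2+\|e_{k+1}\|^2\le\|e_k\|^2+C_1t_k^{2N-2}.\tag{12}$$
With $\vartheta=(1+a/(2b^2))^{-1}<1$, it follows that
$$\|e_{k+1}\|^2\le\vartheta\big(\|e_k\|^2+C_1t_k^{2N-2}\big).\tag{13}$$

*An invariant cusp.* Choose $K$ with $\vartheta(K+C_1)<K$, and define the nonempty open set
$$\mathcal C=\{p\in U:\ t>0,\ \|e\|^2<Kt^{2N-2}\}.$$
If $p^k\in\mathcal C$, then (12) gives $\delta_k\le C_2t_k^{N-1}$, with $C_2$ independent of $\epsilon$. So
$$t_{k+1}\ge t_k\big(1-C_2t_k^{N-2}\big).\tag{14}$$
As $t_k<\epsilon^{1/N}$, the factor in parentheses is as close to 1 as we wish. For small $\epsilon$ we thus have $t_{k+1}>0$ and, by (13),
$$\|e_{k+1}\|^2\le\vartheta(K+C_1)t_k^{2N-2}<Kt_{k+1}^{2N-2}.$$
Hence $p^{k+1}\in\mathcal C$.

Pick $p^0=(x,y,\tilde y)\in\mathcal C$ and start mADMM at $(x,y,\omega(p^0))$. Then $p^1\in\mathcal C$. Since $p^1$ depends continuously on $(x^0,y^0,\omega^0)$, the same is true for an open set of starting points. For all of them $\omega^k=\omega(p^k)$ when $k\ge1$, so $p^k\in\mathcal C$ for every $k\ge1$.

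*The rates.* By (6), $\nabla V(p^k)\to0$, and so $p^k\to p^*$. Proposition 3 and the inequality $\Phi\le V$ give both upper bounds.

From (14) we get $t_{k+1}^{2-N}\le t_k^{2-N}+C$, and hence $t_k\ge c\,k^{-1/(N-2)}$. On $\mathcal C$, (5) gives $\rho(p^k)^2\le(V(p^k)-\Phi^*)/L\le Ct_k^N$. Therefore
$$t_k\le C\|p^k-p^*\|\le C\|x^k-x^*\|+Ct_k^{N/2}.$$
Since $N\ge4$ and $t_k\to0$, this yields $\|x^k-x^*\|\ge c\,k^{-1/(N-2)}$ for large $k$. Finally, $N$-flatness gives $\Phi(x^k)-\Phi^*\ge c\|x^k-x^*\|^N$, which is the remaining lower bound. $\square$
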